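\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\uM}{\underline{M}}
\newcommand{\uR}{\underline{R}}

\begin{document}

\title{A Sharp Gittins Index Theorem for Restricted\\ Multi-Armed Bandit Processes with Few Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the index theorem of Bao, Cai and Wu for multi-armed bandit processes in which an arm can be left only at certain random times. An optimal policy may have to switch infinitely often. We show that, for every such process, a policy that visits each arm at most $n$ times loses at most the fraction
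\[
\frac{\pi^2}{24n^2}+O\Big(\frac{\log n}{n^3}\Big)
\]
of the optimal value. The bound does not depend on the number of arms, the discount rate, the rewards or the restrictions. Its constant is sharp: for every $n$, the worst-case loss is at least $\pi^2/(24(n+1)^2)$. The proof also removes quasi-left-continuity of the filtrations from the index theorem, and closedness of the feasible time sets from the formula for the optimal value.
\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) process describes how a single resource is divided over time among projects whose prospects are learned only by working on them. Stochastic scheduling, sequential experimentation and search are standard examples (Gittins et al., 2011).

Our subject is the restricted multi-armed bandit (RMAB) process of Bao, Cai and Wu (2018). It has $d$ independent arms evolving in continuous time. Each arm carries a random set of feasible times and can be interrupted only when the service it has received lies in that set. The controller seeks the largest expected discounted reward.

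In \textit{discrete time}, Gittins and Jones (1974) showed that it is optimal always to operate an arm of largest index, the index being computed from that arm alone. Whittle (1980) expressed the optimal value through single-arm retirement problems, Varaiya et al.\ (1985) dispensed with the Markov property, and Weber (1992) explained the result by the running minimum of the index. Wang (2023) weakened independence of the arms to a conditional independence property.

In \textit{continuous time}, Mandelbaum (1987) formulated the problem for multi-parameter processes. General index theorems were then proved by El Karoui and Karatzas (1994, 1997) and Kaspi and Mandelbaum (1998). Bao et al.\ (2018, Theorem 4.1) brought the two lines of work together. For quasi-left-continuous filtrations and closed feasible sets, their theorem states that index policies are optimal and expresses the value by the lower envelopes of the indices.

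These theorems allow restrictions on \emph{when} an arm is left, but none on \emph{how often}. If two arms have the same continuous, strictly decreasing reward rate, the index policy shares the machine between them forever, and in discrete time it alternates between them forever. A workshop that can mount each job only a few times cannot carry out either plan. The index theorem does not say how much of the optimal value such a workshop can collect.

Several related questions have been studied. Farias and Madan (2011) and Guha and Munagala (2013) obtain constant-factor guarantees, in other bandit models, for policies that never return to an arm. Simchi-Levi and Xu (2023) determine the order of the minimax regret under a switching budget. Eplett (1986) and Noba et al.\ (2026) study the convergence of indices as the switching times become dense. In auction theory, Blumrosen et al.\ (2007) find an additive welfare loss of order $n^{-2}$ when bidders with bounded values have $n$ possible bids. Peng and Tang (2026) determine the sharp order-selection prophet inequality, which corresponds to one visit per arm (Remark \ref{rem:prophet}). We know of no earlier bound on the relative loss from $n$ visits that tends to zero uniformly over all discounted bandit processes.

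This paper proves such a bound with the sharp constant. Let $\varepsilon_n$ be the supremum, over all RMAB processes, of the fraction of the optimal value that is lost when no arm may be visited more than $n$ times. We show that
\begin{equation}\label{eq:headline}
\frac{\pi^2}{24(n+1)^2}\le\varepsilon_n\le\frac{\pi^2}{24\,(n-1-\log(2n))^2},
\end{equation}
the left inequality for $n\ge1$ and the right one for $n\ge4$. For instance, Theorem \ref{thm:main} shows that ten visits per arm always secure $99\%$ of the optimal value, whereas five visits do not.

The proof replaces each arm by one random variable, so that the optimal value becomes an expected maximum and a policy with few switches becomes a list of threshold tests. This device descends from Weber (1992) and was used for search problems by Kleinberg et al.\ (2016); see also Scully and Terenin (2025). We then give each arm its own randomly shifted copy of a trigonometric grid of thresholds. Staggered thresholds appear in Blumrosen et al.\ (2007), independent random arrival times in Peng and Tang (2022), and averaging over the phase of a trigonometric grid in the theorem of Sas (1939) on inscribed polygons. The lower bound combines transport duality with a convexity argument familiar from quantization.

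Our contributions are the following.
\begin{enumerate}[(1)]
\item We prove the index theorem in the quantitative form \eqref{eq:headline}, with explicit policies and an explicit extremal example. This is the main result. To our knowledge it is new even for Markovian bandits in discrete time.
\item We obtain the theorem of Bao et al.\ without quasi-left-continuity. The formula for the optimal value, and the bounds \eqref{eq:headline}, hold for arbitrary measurable feasible sets.
\end{enumerate}

Section \ref{sec:model} sets up the model. Section \ref{sec:stop} solves the stopping problems of a single arm, and Section \ref{sec:index} derives the properties of its index. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:concl} lists what remains open.

\section{Model Specification}\label{sec:model}

Fix a complete probability space $(\Omega,\F,P)$ and a discount rate $\beta>0$. An RMAB process with arms $k=1,\dots,d$ has the following ingredients.

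\begin{enumerate}
\item \textbf{Filtrations.} Arm $k$ has a right-continuous filtration $\F^k=(\F^k_u)_{u\ge0}$ containing the null sets. The $\sigma$-fields $\F^1_\infty,\dots,\F^d_\infty$ are independent.

\item \textbf{Rewards.} After $u$ units of service, arm $k$ pays at rate $X^k_u\ge0$. The process $X^k$ is $\F^k$-progressive, and $R^k(u)=\int_0^ue^{-\beta r}X^k_r\,dr$ satisfies $\E R^k(\infty)<\infty$.

\item \textbf{Restrictions.} The feasible set $\M^k\subset[0,\infty]\times\Omega$ belongs to $\mathcal B[0,\infty]\otimes\F^k_\infty$ and contains $\{0,\infty\}\times\Omega$. A random time $\tau$ is \emph{feasible} if $(\tau(\omega),\omega)\in\M^k$ a.s. The arm is \emph{regular} if every almost sure limit of feasible $\F^k$-stopping times is feasible.

\item \textbf{Policies.} A policy is a process $T=(T^1,\dots,T^d)$, where $T^k(t)$ is the service given to arm $k$ by calendar time $t$, such that
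\begin{itemize}
\item[(P1)] each $T^k$ is nondecreasing, $T(0)=0$ and $\sum_kT^k(t)=t$;
\item[(P2)] $\{T(t)\le u\}\in\bigvee_k\F^k_{u_k}$ for all $t\ge0$ and $u\in[0,\infty)^d$;
\item[(P3)] almost surely, $dT^k(t)/dt=1$ for almost every $t$ with $T^k(t)\notin\M^k$.
\end{itemize}

\item \textbf{Sessions.} A policy is an \emph{$n$-session policy} if, almost surely, $[0,\infty)$ splits into finitely many intervals, called sessions, such that a single arm is operated in each and no arm has more than $n$ of them.

\item \textbf{Objective.} The value of a policy is
\[
v(T)=\sum_{k=1}^d\E\int_0^\infty e^{-\beta t}X^k_{T^k(t)}\,dT^k(t).
\]
Let $V$ be its supremum over all policies, and $V_n$ its supremum over $n$-session policies. Thus $\varepsilon_n=\sup(1-V_n/V)$, taken over all RMAB processes with $V>0$.
\end{enumerate}

We add three comments on this formulation.
\begin{enumerate}[(a)]
\item Bao et al.\ (2018) also require that $\F^k$ be quasi-left-continuous with trivial $\F^k_0$, and that the sections of $\M^k$ be closed. Closed sections make the arm regular. They also make $\{t:T^k(t)\notin\M^k\}$ open, so that (P3) is equivalent to the restriction imposed there. Our model therefore includes theirs, and with it the integer-time, semi-Markov and continuous-time models.

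\item Non-closed sets occur in scheduling with breakdowns. If a repair must begin at once, the instant of breakdown is not feasible, and the feasible set consists of half-open intervals.

\item The following test for (P2) will be used twice. Suppose that $T$ is built measurably from stopping times of the individual arms. Given $u$ and $h>0$, replace by $\infty$ every time of arm $k$ that exceeds $u_k+h$. Suppose the resulting path satisfies (P1) and agrees with $T$ as long as $T^k<u_k+h$ for all $k$. Then the event $\{T(t)\le u\}$ is unchanged, so it lies in $\bigvee_k\F^k_{u_k+h}$. As $h\downarrow0$ these $\sigma$-fields decrease to $\bigvee_k\F^k_{u_k}$, because conditional expectations of products $\xi_1\cdots\xi_d$ of bounded $\F^k_\infty$-measurable variables factorize. Hence (P2) holds.
\end{enumerate}

\section{Gittins Indices for a Single Arm}

This section concerns one arm, and the superscript $k$ is omitted. Its results parallel Section 3 of Bao et al.\ (2018). In place of Snell envelopes we use a lattice argument in the manner of Topkis (1978), which needs no quasi-left-continuity.

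\subsection{Optimal stopping with restrictions}\label{sec:stop}

Let $\TT$ be the set of feasible stopping times, and let $\overline\TT$ be its closure under convergence in probability in $[0,\infty]$. The members of $\overline\TT$ are stopping times, and $\overline\TT$ is closed under $\wedge$, $\vee$ and almost sure limits. The arm is regular exactly when $\overline\TT=\TT$. Put $C(u)=1-e^{-\beta u}$ and, for $m\ge0$,
\[
J_m(\tau)=\E[R(\tau)-mC(\tau)],\qquad \varphi(m)=\sup_{\tau\in\overline\TT}J_m(\tau).
\]
This is Whittle's problem with retirement reward $m$. The function $\varphi$ is convex and $1$-Lipschitz. The functional $J_m$ is continuous under almost sure convergence, and
\begin{equation}\label{eq:modular}
J_m(\tau\wedge\tau')+J_m(\tau\vee\tau')=J_m(\tau)+J_m(\tau').
\end{equation}

\begin{lemma}\label{lem:sigma}
For each $m\ge0$, $J_m$ has a smallest maximizer $\sigma(m)$ in $\overline\TT$, and
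\begin{equation}\label{eq:cut}
J_m(\tau)\le J_m(\tau\wedge\sigma(m))\qquad\text{for all }\tau\in\overline\TT.
\end{equation}
Put $\sigma(m)=\infty$ for $m<0$. There is a version of $\sigma(\cdot)$ that is nonincreasing and right-continuous, with limit $\sigma(\infty)=0$. For $m\ge0$, the left limit $\sigma(m-)$ also maximizes $J_m$ in $\overline\TT$.
\end{lemma}

\begin{proof}
Write $\delta(\tau)=\varphi(m)-J_m(\tau)\ge0$. By \eqref{eq:modular}, both $\delta(\tau\wedge\tau')$ and $\delta(\tau\vee\tau')$ are at most $\delta(\tau)+\delta(\tau')$. Choose $\tau_i$ with $\delta(\tau_i)\le2^{-i}$. Then $\delta(\sup_{i\ge l}\tau_i)\le2^{1-l}$, so $\limsup_i\tau_i$ is a maximizer. The maximizers are closed under $\wedge$ and decreasing limits, so their essential infimum $\sigma(m)$ is one of them. Inequality \eqref{eq:cut} follows from \eqref{eq:modular} and $J_m(\tau\vee\sigma(m))\le J_m(\sigma(m))$.

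Let $m'>m$ and $\tau=\sigma(m')$. Comparing \eqref{eq:cut} with $J_{m'}(\tau)\ge J_{m'}(\tau\wedge\sigma(m))$ gives
\[
(m'-m)\,\E[C(\tau)-C(\tau\wedge\sigma(m))]\le0.
\]
Hence $\sigma(m')\le\sigma(m)$ a.s. By continuity of $J$ and $\varphi$, the limit of $\sigma(q)$ along rationals $q\downarrow m$ maximizes $J_m$, and so does the limit along $q\uparrow m$ when $m>0$. The first limit is at most $\sigma(m)$ and therefore equals it a.s. We take it as our version. The time $\sigma(0-)=\infty$ maximizes $J_0$ because $X\ge0$. Finally, $J_m(\sigma(m))\ge0$ gives $m\,\E C(\sigma(m))\le\E R(\infty)$, so $\sigma(\infty)=0$.
\end{proof}

\subsection{The index and its lower envelope}\label{sec:index}

For $0\le u<\infty$ let $\uM(u)=\inf\{m\ge0:\sigma(m)\le u\}$. This process is nonincreasing and finite for $u>0$, and
\begin{equation}\label{eq:inverse}
\uM(u)>m\iff u<\sigma(m),\qquad m\in\mathbb R.
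\end{equation}
Under the assumptions of Bao et al.\ (2018) it is the running infimum of the Gittins index (their Lemma 3.2), and we keep the name \emph{lower envelope}. Set
\[
\uR(u)=\int_0^u\beta e^{-\beta r}\uM(r)\,dr=\int_0^\infty C(u\wedge\sigma(m))\,dm,\qquad N=R-\uR .
\]
Let $Y$ be the value of $\uM$ at an independent exponential time of rate $\beta$. By \eqref{eq:inverse},
\begin{equation}\label{eq:lawY}
P(Y\le m)=\E e^{-\beta\sigma(m)},\qquad m\in\mathbb R .
\end{equation}

\begin{lemma}\label{lem:rep}
We have $\E Y=\E R(\infty)<\infty$, and the following hold.
\begin{enumerate}[(a)]
\item For all real $m$, $\E R(\sigma(m))=\E[Y;Y>m]$ and $\E N(\sigma(m))=\E N(\sigma(m-))=0$.
\item For all $\tau\in\TT$, $\E N(\tau)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $-\E C(\sigma(m))=-P(Y>m)$ is a subgradient of $\varphi$ at $m$, and $0\le\varphi(m)\le\E R(\sigma(m))\to0$ as $m\to\infty$. Hence $\varphi(m)=\E(Y-m)^+$. In particular $\E Y=\varphi(0)=\E R(\infty)$.

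(a) Let $m\ge0$ and let $\tau$ be $\sigma(m)$ or $\sigma(m-)$. Then $\tau\le\sigma(y)$ for $y<m$, and $\tau\ge\sigma(y)$ for $y>m$. Therefore
\[
\E\uR(\tau)=m\,\E C(\tau)+\varphi(m)=\E R(\tau).
\]
For $\tau=\sigma(m)$ the middle expression is $\E[Y;Y>m]$. For $m<0$ both times equal $\sigma(0-)=\infty$, which has been covered.

(b) Fix $h>0$, and put $\tau_0=\tau$ and $\tau_i=\tau\wedge\sigma(ih)$ for $i\ge1$. By \eqref{eq:cut},
\[
\E[R(\tau_i)-R(\tau_{i+1})]\le(i+1)h\,\E[C(\tau_i)-C(\tau_{i+1})].
\]
Since $\uM\ge ih$ on $[0,\tau_i)$, it follows that $\E[N(\tau_i)-N(\tau_{i+1})]\le h\,\E[C(\tau_i)-C(\tau_{i+1})]$. Summing over $i$ and using $\tau_i\downarrow0$ gives $\E N(\tau)\le h$.
\end{proof}

The time at which an arm is interrupted may depend on the other arms. So let $\HH$ be a $\sigma$-field independent of $\F_\infty$, put $\G_u=\bigcap_{r>u}(\F_r\vee\HH)$, and let $\TT^\G$ be the set of feasible $\G$-stopping times. The \emph{Gittins index} at $\eta\in\TT^\G$ is defined on $\{\eta<\infty\}$ by
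\[
M_\eta=\operatorname*{ess\,sup}_{\tau}\frac{\E[R(\tau)-R(\eta)\mid\G_\eta]}{\E[C(\tau)-C(\eta)\mid\G_\eta]},
\]
where $\tau$ ranges over the members of $\TT^\G$ with $\tau\ge\eta$ and with $\tau>\eta$ on $\{\eta<\infty\}$.

\begin{lemma}\label{lem:enlarge}
For every $\eta\in\TT^\G$, $\E N(\eta)\le0$. If the arm is regular, equality holds if and only if
\begin{equation}\label{eq:atenv}
M_\eta\le\uM(\eta)\quad\text{a.s. on }\{\eta<\infty\}.
\end{equation}
\end{lemma}

\begin{proof}
The map $\iota(\omega)=(\omega,\omega)$ into $(\Omega^2,\F_\infty\otimes\HH)$ sends $P$ to $P\otimes P$. For rational $q>0$ choose $B_q\in\F_q\otimes\HH$ with $\{\eta<q\}=\iota^{-1}B_q$, and put $\tilde\eta(\omega,\omega')=\inf\{q:(\omega,\omega')\in B_q\}$. Then $\tilde\eta\circ\iota=\eta$. Each $\tilde\eta(\cdot,\omega')$ is an $\F$-stopping time, and it is feasible for almost every $\omega'$ by Fubini's theorem. Integrating Lemma \ref{lem:rep}(b) over $\omega'$ gives $\E N(\eta)\le0$.

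Call $\eta\in\TT^\G$ \emph{tight} if $\E N(\eta)=0$. Let $\eta$ be tight, $\tau\in\TT^\G$, $\tau\ge\eta$ and $A\in\G_\eta$. Apply the inequality just proved to the time equal to $\tau$ on $A$ and to $\eta$ elsewhere. As $A$ is arbitrary, $\E[N(\tau)-N(\eta)\mid\G_\eta]\le0$. This implies \eqref{eq:atenv}, because $\uM$ is nonincreasing. Taking $\tau=\infty$, which is tight, we also obtain
\begin{equation}\label{eq:tight}
\E[N(\infty)\mid\G_\eta]=N(\eta)\qquad\text{for every tight }\eta .
\end{equation}

Conversely, assume \eqref{eq:atenv} and fix $h>0$. By regularity and Lemma \ref{lem:rep}(a), the times $\rho_i=\sigma((ih)-)$, $i\ge0$, are tight, as is $0$. The events $A_i=\{\rho_{i+1}<\eta\le\rho_i\}\in\G_{\rho_i}$ partition $\{\eta>0\}$. Put $\rho=\rho_i$ on $A_i$ and $\rho=0$ on $\{\eta=0\}$. Then $\rho\in\TT^\G$ and $\rho\ge\eta$, and \eqref{eq:tight} gives $\E N(\rho)=\E N(\infty)=0$. On $A_i\cap\{\eta<\infty\}$ we have $M_\eta\le\uM(\eta)\le(i+1)h$, while $\uM\ge ih$ on $[\eta,\rho)$. Use the definition of $M_\eta$ with $\tau=\rho$ on $\{\rho>\eta\}$ and $\tau=\infty$ elsewhere. This gives $\E[N(\rho)-N(\eta)]\le h$. Hence $\E N(\eta)\ge-h$ for all $h>0$.
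\end{proof}

\section{Optimal Allocation with Few Switches}\label{sec:main}

We return to $d$ arms. For arm $k$, the last section is applied with $\HH=\HH^k=\bigvee_{j\ne k}\F^j_\infty$. Let $Y_1,\dots,Y_d$ be independent variables with the laws \eqref{eq:lawY}.

For a process $T$ satisfying (P1) and (P2), and for $s\ge0$, put
\[
\tau^k_s=\inf\{u\ge0:T^k(u+s)<u\}.
\]
This is the service received by arm $k$ when the service $H^k(t)=t-T^k(t)$ of the other arms begins to exceed $s$. Since $\{\tau^k_s<u\}=\{T^k(u+s)<u\}\in\F^k_u\vee\HH^k$, it is a $\G^k$-stopping time. A change of variables gives
\[
\int_0^\infty 1\{T^k(t)\notin\M^k\}\,dH^k(t)=\int_0^\infty1\{\tau^k_s\notin\M^k\}\,ds .
\]
Thus (P3) holds if and only if, for each $k$, $\tau^k_s$ is feasible for almost every $s$.

\begin{definition}
A policy $T$ is an \emph{index policy} if
\begin{itemize}
\item[(I1)] almost surely, $\sum_k\big(T^k(t)\wedge\sigma^k(m)\big)=t\wedge\sum_k\sigma^k(m)$ for all $t,m\ge0$;
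\item[(I2)] for each $k$ and almost every $s$, the time $\eta=\tau^k_s$ satisfies \eqref{eq:atenv} for arm $k$.
\end{itemize}
\end{definition}

Condition (I1) is the synchronization identity of El Karoui and Karatzas (1997). It says that the policy follows the leader: no arm goes beyond its time $\sigma^k(m)$ until all arms have reached theirs. Condition (I2) forbids interrupting an arm whose index is above its lower envelope. These are the two requirements of Bao et al.\ (2018, Definition 4.2), expressed through stopping times. Part (b) of the theorem below shows that this formulation excludes no optimal policy.

\begin{definition}
An \emph{$n$-list} is a finite nonrandom sequence $(k_1,m_1),\dots,(k_l,m_l)$ of arms and real thresholds, in which each arm occurs at most $n$ times and with nonincreasing thresholds. Its \emph{threshold policy} operates arm $k_i$, at step $i$, until the service of that arm reaches $\sigma^{k_i}(m_i)$. A step may be empty or may never end. After step $l$, the arm last operated (arm $1$ if there is none) is kept forever.
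\end{definition}

In other words, step $i$ lasts until the lower envelope of arm $k_i$ has fallen to $m_i$ or below. We can now state the main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item Every RMAB process has the value
\begin{equation}\label{eq:value}
V=\E\max_kY_k=\int_0^\infty\Big(1-\prod_{k=1}^d\E e^{-\beta\sigma^k(m)}\Big)dm .
\end{equation}
\item If the arms are regular, index policies exist and are exactly the optimal policies. Each index policy $\hat T$ satisfies
\begin{equation}\label{eq:envelope}
V=\E\int_0^\infty\beta e^{-\beta t}\max_k\uM^k(\hat T^k(t))\,dt .
\end{equation}
\item Let $0<\varepsilon<1$, and let $n$ be an integer with
\begin{equation}\label{eq:enough}
n\ge\frac{\pi}{\sqrt{24\varepsilon}}+\frac12\log\frac1\varepsilon+1 .
\end{equation}
Then every RMAB process has an $n$-session policy $T$ with $v(T)\ge(1-\varepsilon)V$. If the arms are regular, $T$ can be taken to be the threshold policy of an $n$-list.
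\item For each $d$ there is a process with $d$ identical, deterministic and unrestricted arms such that, for every $n\ge1$,
\[
\limsup_{d\to\infty}\frac{V_n}{V}\le1-\frac{\pi^2}{24(n+1)^2}.
\]
This remains true if the $nd$ sessions may be distributed among the arms at will.
\end{enumerate}
In particular, \eqref{eq:headline} holds and $n^2\varepsilon_n\to\pi^2/24$.
\end{theorem}

\begin{proof}
We use Lemmas \ref{lem:upper}--\ref{lem:example}, which are proved below. Write $V^*=\E\max_kY_k$. This number is finite, and it equals the integral in \eqref{eq:value} by \eqref{eq:lawY}. Lemma \ref{lem:upper} gives $V\le V^*$, so (a) and (c) are trivial if $V^*=0$.

Let $V^*>0$. Since $\arccos\sqrt\varepsilon<\pi/2$, condition \eqref{eq:enough} implies that the hypothesis of Lemma \ref{lem:select} holds with some $\varepsilon'<\varepsilon$ in place of $\varepsilon$. That lemma and Lemma \ref{lem:list} yield an $n$-session policy, of the stated form for regular arms, whose value exceeds $(1-\varepsilon)V^*$. This proves (c), and letting $\varepsilon\downarrow0$ proves (a).

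The first sentence of (b) now follows from Lemmas \ref{lem:upper} and \ref{lem:exist}. By (I1) and \eqref{eq:inverse}, $\max_k\uM^k(\hat T^k(t))>m$ if and only if $t<\sum_k\sigma^k(m)$. Integrating this equivalence turns \eqref{eq:value} into \eqref{eq:envelope}.

Part (d) is Lemma \ref{lem:example}, and it gives the left inequality of \eqref{eq:headline}. For the right one, let $n\ge4$ and define $\varepsilon$ by $\pi/\sqrt{24\varepsilon}=n-1-\log(2n)$. Then $1<1/\varepsilon\le4n^2$, so \eqref{eq:enough} holds.
\end{proof}

The first lemma is the usual comparison with a deteriorating bandit. It follows Lemmas 3.5 and 4.1 of Bao et al.\ (2018) and keeps track of the case of equality.

\begin{lemma}\label{lem:upper}
Every policy satisfies $v(T)\le V^*$. If the arms are regular, equality holds if and only if $T$ is an index policy.
\end{lemma}

\begin{proof}
Let $\underline v(T)$ be the value of $T$ when each $X^k$ is replaced by $\beta\uM^k$. Since $e^{-\beta H^k(t)}=\int_0^\infty\beta e^{-\beta s}1\{H^k(t)\le s\}\,ds$, Fubini's theorem gives
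\[
v(T)=\sum_k\int_0^\infty\beta e^{-\beta s}\,\E R^k(\tau^k_s)\,ds .
\]
The same formula holds for $\underline v$ with $\uR^k$ in place of $R^k$. By Lemma \ref{lem:enlarge}, $v(T)\le\underline v(T)$, and for regular arms equality is equivalent to (I2). Next, \eqref{eq:inverse} and integration by parts give
\begin{align*}
\underline v(T)&=\E\int_0^\infty\!\!\int_0^\infty\beta^2e^{-\beta t}\sum_k\big(T^k(t)\wedge\sigma^k(m)\big)\,dt\,dm\\
&\le\E\int_0^\infty\!\!\int_0^\infty\beta^2e^{-\beta t}\Big(t\wedge\sum_k\sigma^k(m)\Big)dt\,dm
=\int_0^\infty\E\big[1-e^{-\beta\sum_k\sigma^k(m)}\big]dm=V^*.
\end{align*}
The two integrands are continuous in $t$ and right-continuous in $m$, so equality here is equivalent to (I1).
\end{proof}

For existence we break ties by a fixed priority, as do Kaspi and Mandelbaum (1998).

\begin{lemma}\label{lem:exist}
If the arms are regular, an index policy exists.
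\end{lemma}

\begin{proof}
Let $S(m)=\sum_j\sigma^j(m)$. For $t>0$ put $m=\inf\{y\ge0:S(y)\le t\}$, so that $S(m)\le t\le S(m-)$. With $\Delta_j=\sigma^j(m-)-\sigma^j(m)$, define
\[
\hat T^k(t)=\sigma^k(m)+\min\Big\{\Delta_k,\ \Big(t-S(m)-\sum_{j<k}\Delta_j\Big)^+\Big\},\qquad \hat T^k(0)=0.
\]
This process satisfies (P1). It satisfies (I1) because $\sigma^k(m)\le\hat T^k(t)\le\sigma^k(m-)$ for all $k$. The replacement in comment (c) of Section \ref{sec:model} changes neither $m$ nor $\hat T(t)$ while $\hat T^k(t)<u_k+h$ for all $k$, so (P2) holds.

Fix $k$ and $s>0$, and let $\mu=\inf\{y\ge0:\sum_{j\ne k}\sigma^j(y)\le s\}$. By construction,
\[
\tau^k_s=\begin{cases}\sigma^k(\mu)&\text{if }s<\sum_{j<k}\sigma^j(\mu-)+\sum_{j>k}\sigma^j(\mu),\\ \sigma^k(\mu-)&\text{otherwise.}\end{cases}
\]
Both $\mu$ and the choice between the two cases are $\HH^k$-measurable, hence independent of arm $k$. Condition on them. Regularity shows that $\tau^k_s$ is feasible, and Lemma \ref{lem:rep}(a) shows that $\E N^k(\tau^k_s)=0$. The first fact gives (P3). The second gives (I2), by Lemma \ref{lem:enlarge}.
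\end{proof}

We turn to policies with few sessions. A list can be read as a sequence of tests ``$Y_{k_i}>m_i$''. Let $I$ be the first test passed and put $Y_*=Y_{k_I}$, with $Y_*=0$ if no test is passed.

\begin{lemma}\label{lem:list}
For every $n$-list, $V_n\ge\E Y_*$. If the arms are regular, the threshold policy of the list is an $n$-session policy of value at least $\E Y_*$.
\end{lemma}

\begin{proof}
Fix a step $i$ and write $k=k_i$. Let $m^j$ be the last threshold of arm $j$ before step $i$, with $m^j=\infty$ if there is none. The discounted reward of step $i$ is
\[
\big[R^k(\sigma^k(m_i))-R^k(\sigma^k(m^k))\big]\prod_{j\ne k}e^{-\beta\sigma^j(m^j)} .
\]
This expression vanishes if the step is never reached. By independence, \eqref{eq:lawY} and Lemma \ref{lem:rep}(a), its expectation is
\[
\E[Y_k;\,m_i<Y_k\le m^k]\prod_{j\ne k}P(Y_j\le m^j)=\E[Y_*;\,I=i].
\]
So the $l$ steps earn $\E Y_*$ in total. The final continuation earns a nonnegative amount, and it only prolongs a session unless it is the first one.

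Condition (P2) holds by comment (c) of Section \ref{sec:model}. An idle arm always rests at $0$ or at one of the times $\sigma^{k_i}(m_i)$, so (P3) holds for regular arms. For general arms, approximate these finitely many times almost surely by feasible stopping times, and take running maxima along each arm to keep them ordered. This produces $n$-session policies whose expected rewards in the $l$ steps tend to $\E Y_*$, by dominated convergence.
\end{proof}

The next lemma is the central step. It holds for arbitrary independent, nonnegative and integrable variables $Y_1,\dots,Y_d$.

\begin{lemma}\label{lem:select}
Let $0<\varepsilon<1$, and suppose that
\[
n-1\ge\frac{2\arccos\sqrt\varepsilon}{\sqrt{24\varepsilon}}+\frac12\log\frac1\varepsilon .
\]
Then the supremum of $\E Y_*$ over all $n$-lists is at least $(1-\varepsilon)\E\max_kY_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: a common scale.} Let $Y'_k=Y_k+\delta W_k$, where $\delta>0$ and the $W_k$ are standard normal variables, independent of each other and of the $Y_k$. The distribution function $F_k$ of $Y'_k$ has a continuous positive derivative. Put $F=\prod_kF_k$ and $Z_k=-\log F(Y'_k)$, so that small values of $Z_k$ are desirable. The $Z_k$ are independent and $\prod_kP(Z_k>z)=e^{-z}$. Hence $\min_kZ_k$ is standard exponential, and the hazard rates $p_k$ of the $Z_k$ satisfy
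\begin{equation}\label{eq:hazard}
\sum_kp_k(z)=1,\qquad z>0 .
\end{equation}

\emph{Step 2: the tests.} Put $\kappa=\sqrt{24\varepsilon}$, $L=\log(1/\varepsilon)$ and
\[
\psi(x)=\frac2\kappa\arccos(e^{-x/2})+\frac x2,\qquad x\ge0 .
\]
This is an increasing bijection of $[0,\infty)$, and the hypothesis says that $\psi(L)\le n-1$. Let $U_1,\dots,U_d$ be uniform on $(0,1)$, independent of each other and of everything else. For each $k$ and each $i=0,\dots,n-1$, form the test
\[
Z_k<L\wedge\psi^{-1}(U_k+i)
\]
and give it the label $U_k+i$. Perform the tests in increasing order of their labels. Let $Z_*$ be the first variable to pass a test, with $Z_*=\infty$ if none does. We claim that
\begin{equation}\label{eq:dominance}
P(Z_*\le z)\ge(1-\varepsilon)(1-e^{-z}),\qquad z>0 .
\end{equation}

Almost surely, a variable $Z_k$ passes some test if and only if $Z_k<L$. It then first does so at the label $\psi(Z_k)+D_k$, where $D_k$ is the fractional part of $U_k-\psi(Z_k)$. The $D_k$ are independent, uniform on $(0,1)$, and independent of $(Z_1,\dots,Z_d)$. For $z\ge L$ we get $P(Z_*\le z)=1-e^{-L}=1-\varepsilon$, so \eqref{eq:dominance} holds.

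Now let $z<L$ and put $\ell=P(\min_kZ_k\le z<Z_*)$. We must show that $\ell\le\varepsilon(1-e^{-z})$. Condition on the arm $k$ that attains the minimum and on its value $x\le z$. The event in question requires an arm $j\ne k$ with value $y>z$ and with $D_k-D_j>\psi(y)-\psi(x)$. The conditional density of $Z_j$ is $p_j(y)\exp(-\int_x^yp_j)$, which is at most $p_j(y)$. Moreover, for $r\ge0$,
\[
P(D_k-D_j>r)=K(r):=\tfrac12\big((1-r)^+\big)^2 .
\]
A union bound over $j$ and \eqref{eq:hazard} now give
\begin{equation}\label{eq:union}
\ell\le\int_0^z\!\!\int_z^\infty e^{-x}K\big(\psi(y)-\psi(x)\big)\,dy\,dx .
\end{equation}
The right side depends neither on $d$ nor on the distributions.

\emph{Step 3: the estimate.} Put $\rho(x)=\sqrt{1-e^{-x}}$ and $q(x)=\kappa e^{x/2}\rho(x)$. Differentiation gives
\[
w(x):=\frac1{\psi'(x)}=\frac{q(x)}{1+q(x)/2},
\]
which is increasing. If $x<y$ and $\psi(y)-\psi(x)<1$, then $y-x\le w(y)$. Using $t/(1+t)\le\log(1+t)$, we obtain $(y-x)/2\le\log(1+q(y)/2)$, and hence
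\[
w(y)\le q(y)e^{-(y-x)/2}=\kappa e^{x/2}\rho(y).
\]
Together with $w(x)\le q(x)$, this shows that
\begin{equation}\label{eq:ww}
e^{-x}w(x)w(y)\le\kappa^2\rho(x)\rho(y)
\end{equation}
wherever the integrand of \eqref{eq:union} is positive.

The derivative of $\rho\circ\psi^{-1}$ at $\psi(x)$ is $\rho'(x)w(x)=\kappa e^{-x/2}/(2+q(x))$. It decreases in $x$, so $\rho\circ\psi^{-1}$ is concave. Write $a=\psi(z)-\psi(x)$, $b=\psi(y)-\psi(z)$ and $\lambda=\rho'(z)w(z)/\rho(z)$. Concavity gives
\[
\rho(x)\le\rho(z)(1-\lambda a)^+,\qquad\rho(y)\le\rho(z)(1+\lambda b).
\]
Change variables in \eqref{eq:union} to $a$ and $r=a+b$, and use \eqref{eq:ww}. The result is
\[
\ell\le\kappa^2\rho(z)^2\int_0^1K(r)\int_0^r(1-\lambda a)^+\big(1+\lambda(r-a)\big)\,da\,dr .
\]
The inner integral equals $r-\lambda^2r^3/6$ if $\lambda r\le1$, and $r/2+1/(3\lambda)$ if $\lambda r\ge1$. In both cases it is at most $r$. Since $\int_0^1rK(r)\,dr=1/24$, we conclude that
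\[
\ell\le\frac{\kappa^2\rho(z)^2}{24}=\varepsilon(1-e^{-z}),
\]
which proves \eqref{eq:dominance}.

\emph{Step 4: a nonrandom list.} Let $Y'_*$ be the variable $Y'_k$ of the selected arm, and $0$ if no arm is selected. By \eqref{eq:dominance}, $P(Y'_*>y)\ge(1-\varepsilon)P(\max_kY'_k>y)$ for all $y>0$. Hence $\E(Y'_*)^+\ge(1-\varepsilon)\E\max_kY'_k$. For fixed values of $U$ and $W$, the tests form an $n$-list for $Y_1,\dots,Y_d$. Averaged over $U$ and $W$, the value $\E Y_*$ of this list is at least
\[
(1-\varepsilon)\E\max_kY_k-2\delta\,\E\max_k|W_k| .
\]
Some list does at least as well as this average, and $\delta$ is arbitrary.
\end{proof}

It remains to show that the constant cannot be improved. By rescaling time we may take $\beta=1$.

\begin{lemma}\label{lem:example}
Let $g(z)=(e^z-1)^{-1/2}$. Take $d$ arms with trivial filtrations, $\M^k=[0,\infty]\times\Omega$ and $X^k_u=g(ud)$. Then $V\ge\pi/2$. For fixed $n$, every policy consisting of at most $nd$ sessions in total has value at most
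\[
\frac\pi2\Big(1-\frac{\pi^2}{24(n+1)^2}\Big)+o(1)\qquad\text{as }d\to\infty,
\]
uniformly over these policies.
\end{lemma}

\begin{proof}
The policy $T^k(t)=t/d$ earns $\int_0^\infty e^{-t}g(t)\,dt=\pi/2$, which proves the first claim.

\emph{Step 1: the loss as a transport cost.} For $t\in[0,\infty]$ and $z\in(0,\infty)$, put
\begin{gather*}
a(t)=\int_t^\infty e^{-u}g(u)\,du,\qquad b(z)=e^{-z}g(z)-a(z),\\
c(t,z)=a(t)+b(z)-e^{-t}g(z)=\int_t^ze^{-u}\big(g(u)-g(z)\big)\,du .
\end{gather*}
All three functions are nonnegative because $g$ is positive and decreasing, and $\int_0^\infty a+\int_0^\infty b=\pi/2$. Fix a policy with finitely many sessions. Let $t_k(z)$ be the calendar time at which the service of arm $k$ passes $z/d$, with $t_k(z)=\infty$ if it never does. Then
\[
v(T)=\frac1d\sum_k\int_0^\infty e^{-t_k(z)}g(z)\,dz,\qquad
\frac1d\sum_k\int_0^\infty a(t_k(z))\,dz=\int_0^\infty a(t)\,dt .
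\]
Consequently
\begin{equation}\label{eq:transport}
\frac\pi2-v(T)=\frac1d\sum_k\int_0^\infty c(t_k(z),z)\,dz .
\end{equation}

\emph{Step 2: the cost of one interval.} Let $\alpha(z)=\arccos(e^{-z/2})$. We claim that, for every $t\in[0,\infty]$ and $0<z_1<z_2<\infty$,
\begin{equation}\label{eq:cell}
\int_{z_1}^{z_2}c(t,z)\,dz\ge\frac{\Delta^3}6,\qquad\text{where }\Delta=\alpha(z_2)-\alpha(z_1).
\end{equation}
Write $e^{-t}=\cos^2\theta$ with $\theta\in[0,\pi/2]$, and use $\alpha=\alpha(z)$ as the variable. Then $g(z)=\cot\alpha$, $dz=2\tan\alpha\,d\alpha$ and $a(t)=\pi/2-\theta-\sin\theta\cos\theta$. Substitution gives $c(t,z)\,dz=2f(\alpha)\,d\alpha$, where
\[
f(\alpha)=\sin^2\theta+(\alpha-\theta-\sin\theta\cos\theta)\tan\alpha\ \ge0 .
\]
The function $f(\alpha)\cos\alpha$ is $\alpha\sin\alpha$ plus a linear combination of $\sin\alpha$ and $\cos\alpha$. For $0<\mu-r<\mu+r<\pi/2$, the addition formulas therefore give
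\[
\frac{\cos(\mu-r)f(\mu-r)+\cos(\mu+r)f(\mu+r)}{\cos(\mu-r)+\cos(\mu+r)}=f(\mu)+r\tan r\ \ge r^2 .
\]
So at least one of the numbers $f(\mu\pm r)$ is at least $r^2$. It follows that, for each $y>0$, the set $\{f<y^2\}$ has diameter at most $2y$. The integral of $f$ over an interval of length $\Delta$ is thus at least
\[
\int_0^{\Delta/2}(\Delta-2y)\,2y\,dy=\frac{\Delta^3}{12},
\]
which proves \eqref{eq:cell}.

\emph{Step 3: counting sessions.} Fix $0<A<B<\infty$. If arm $k$ has $n_k$ sessions, then $[A,B]$ splits into at most $n_k+1$ intervals, on each of which $t_k$ is either identically infinite or varies by at most $B/d$. Over all arms there are at most $(n+1)d$ such intervals. Their lengths $\Delta_i$ in the variable $\alpha$ add up to $d(\alpha(B)-\alpha(A))$.

Since $g(u)\le u^{-1/2}$, for $z\ge A$ and finite $t,t'$ we have
\[
|c(t,z)-c(t',z)|\le2|t-t'|^{1/2}+g(A)|t-t'| .
\]
Restrict the integrals in \eqref{eq:transport} to $[A,B]$, and replace $t_k$ on each interval by one of its values there. The total error is at most $e_d=B\big(2\sqrt{B/d}+g(A)B/d\big)$. By \eqref{eq:cell} and convexity of the cube,
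\[
\frac\pi2-v(T)\ge\frac1{6d}\sum_i\Delta_i^3-e_d\ge\frac{(\alpha(B)-\alpha(A))^3}{6(n+1)^2}-e_d .
\]
Let $d\to\infty$, and then $A\downarrow0$ and $B\uparrow\infty$. The right side tends to $\pi^3/(48(n+1)^2)$, which is the required loss.
\end{proof}

\begin{remark}
The lower bound does not depend on unbounded rewards or on sharing of the machine. Replacing $X^k$ by $X^k\wedge H$, and allowing switches only at multiples of $h$, cannot increase $V_n$. For fixed $d$, the value of serving the arms in turn tends to $\pi/2$ as $h\downarrow0$ and then $H\uparrow\infty$. Hence \eqref{eq:headline} also holds when the supremum defining $\varepsilon_n$ is taken only over discrete-time bandits with bounded rewards and arbitrary discount factors.
\end{remark}

\begin{remark}\label{rem:prophet}
A $1$-list is a threshold strategy for the order-selection prophet problem. Peng and Tang (2026) show that, for independent nonnegative variables, a suitable order and stopping rule secure at least the Hill--Kertz fraction $0.745\ldots$ of the expected maximum; see also the preprints arXiv:2612.23684 and arXiv:2612.26700. With Lemma \ref{lem:list} this gives $V_1\ge0.745\,V$, which is better than part (c) for very small $n$.

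Alaei et al.\ (2022, first version) consider i.i.d.\ variables and $n$ common thresholds with random tie-breaking, and state a ratio of $1-e^{-n}$. Such a rule is a random $n$-list. By Lemmas \ref{lem:list} and \ref{lem:example}, that ratio cannot hold for all distributions and all $d$ when $n\ge5$.
\end{remark}

\begin{remark}
Bao et al.\ (2018) close by raising the case of switching costs and delays. With switching costs no index policy is optimal in general (Banks and Sundaram, 1994), but part (c) still gives a guarantee. Suppose that each session starts with a cost $c_0$ and an idle delay $\delta_0$. The policy of part (c) then earns at least $e^{-\beta\delta_0nd}(1-\varepsilon)V-c_0nd$. If $\gamma=d(\beta\delta_0+c_0/V)$ lies in $(0,1)$, the choice $\varepsilon=\gamma^{2/3}$ and the least $n$ satisfying \eqref{eq:enough} give at least $(1-O(\gamma^{2/3}))V$. The implied constant is absolute, so this holds under any restrictions $\M^k$.
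\end{remark}

\section{Conclusions}\label{sec:concl}

The value given by the index theorem can be approached with few switches, at a rate common to all RMAB processes. The least number of sessions per arm that always secures a fraction $1-\varepsilon$ of this value lies between
\[
\frac{\pi}{\sqrt{24\varepsilon}}-1\qquad\text{and}\qquad\frac{\pi}{\sqrt{24\varepsilon}}+\frac12\log\frac1\varepsilon+2 .
\]
For regular arms, the upper bound is achieved by an order of visits and a set of index thresholds fixed in advance. They depend on the arms only through the functions $m\mapsto\E e^{-\beta\sigma^k(m)}$.

Three questions remain. We do not know whether the logarithmic term is needed, and we have not determined $\varepsilon_n$ exactly for any $n\ge2$. Our lower bound lets the number of arms grow, so the best constant for fixed $d$ may be smaller. Finally, Lemmas \ref{lem:list} and \ref{lem:select} use independence of the arms, and we have not extended them to the conditionally independent arms of El Karoui and Karatzas (1997) and Wang (2023).

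\end{document}
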